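# Depth-Two Threshold Circuits and Finite Automata Are Hard to Learn on Every High-Entropy Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Kharitonov proved that Boolean formulas and threshold circuits of some constant depth are hard to learn on every distribution of super-logarithmic Rényi entropy. For simpler classes, hardness has been known only on particular distributions. We show that deterministic finite automata, depth-two majority circuits and one-hidden-layer ReLU networks cannot be weakly learned from noise-free random examples on *any* distribution over $\{0,1\}^n$ with Rényi entropy $n^{\Omega(1)}$. The distribution need not be samplable, and the learner may be designed for it. We assume that random linear systems over $\mathbb F_2$ have no short certificates of being far from satisfiable, a nondeterministic form of the hardness of learning parity with noise.

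Under a sub-exponential version of the assumption, polylogarithmic entropy suffices. Under a high-noise version we obtain an exact characterization: depth-two threshold circuits are weakly learnable on a distribution if and only if its Rényi entropy is $O(\log n)$. The main tool is an unconditional theorem that turns a learner for an arbitrary distribution into a nondeterministic statistical test for the uniform distribution.

## 1 Introduction

The usual response to a hardness result in learning is to restrict the distribution of examples. Kearns and Valiant [13] proved that three classes are hard to learn when the distribution is unrestricted: Boolean formulas, constant depth threshold circuits, and deterministic finite automata (DFAs). Kharitonov [14] showed that for the first two no restriction helps. If factoring is hard, they are weakly learnable only on distributions of Rényi entropy $O(\log n)$, where memorizing one example already gives a weak learner. His theorem needs an unspecified constant depth. It applies to two-way automata, but not to ordinary ones.

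Later work reached simpler classes on selected distributions. Klivans and Sherstov [16] proved distribution-free hardness for depth-two majority circuits. Daniely and Vardi [9] used local pseudo-random generators to treat DFAs on the uniform distribution and shallow networks on certain product distributions. Vardi [25] recently derived the hardness of juntas and decision trees from learning with errors. Shamir [21] covered a family of smooth distributions, but only for gradient methods. None of these results excludes some other distribution of large entropy on which all automata, or all depth-two circuits, are easy to learn.

In this paper we exclude that possibility. First, we show that the majority of any unbounded number of parities is hard to predict on every distribution of entropy $n^{\Omega(1)}$. The same follows for DFAs, depth-two majority circuits and one-hidden-layer ReLU networks (Theorem 2). Noisy parities and agnostic learning of halfspaces are also hard on all these distributions (Theorem 3).

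Second, under quantitative assumptions, we obtain tight results. The complexity of predicting a majority of $t$ parities is $n^{\Theta(t)}$ on each such distribution, and DFAs remain hard at polylogarithmic entropy (Theorem 4). Kharitonov's characterization holds exactly for threshold circuits of depth two (Theorem 5). This depth is optimal, since a single threshold gate is learnable on every distribution.

Kharitonov's method is to hash the example and look up a pseudo-random bit. It uses concepts that stay unpredictable on chosen inputs, and DFAs have no such concepts [3]. A reduction for DFAs starts from labels of *random* strings $a$, and for each of them it must produce an example $x$ that hashes to $a$. For an arbitrary distribution there is no evident way to find one.

We solve this in two steps. We replace the distribution by one that the learner cannot tell from it and whose weights are computed by a small circuit. We then *guess* the preimages, in a way that leaves the guesser almost no influence on the result. Because of the guessing, we assume hardness against nondeterministic circuits, in the sense of Rudich's demi-bits [20]. This is a stronger kind of assumption than the usual hardness of learning parity with noise [6]. The reductions themselves are unconditional.

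Several ingredients come from earlier work. The replacement of the distribution adapts the regularity arguments of [22, 24]. The control of the guesser adapts the hashing protocols of [11, 2]. Trevisan and Vadhan [23] used nondeterministic hardness to handle all samplable sources in randomness extraction, and Daniely, Linial and Shalev-Shwartz [8] derived hardness of learning from hardness of refutation. Other sources are named where they are used.

Logarithms are to base 2. We write $|e|$ for Hamming weight, and "distance" between distributions means total variation distance. All statements are for sufficiently large values of the size parameters.

## 2 The Learning Model

### 2.1 Representations of concepts

We use two classes of concepts on $\{0,1\}^n$. For odd $t$, the class $\mathcal M_{n,t}$ consists of the majorities of $t$ parities:
$$x\mapsto \mathrm{MAJ}(\langle s_1,x\rangle,\dots,\langle s_t,x\rangle),\qquad s_i\in\mathbb F_2^n .$$
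A *signed parity* is a function $\pm(-1)^{\langle s,x\rangle}$. Let $r$ be the odd number in $\{n^3,n^3+1\}$. The class $\mathcal W_n$ consists of the functions
$$x\mapsto \mathrm{sign}\Big(1+\sum_{l=1}^{n}2^l\sum_{i=1}^{r}\chi_{l,i}(x)\Big),$$
where the $\chi_{l,i}$ are signed parities.

**Lemma 1** *Every concept in $\mathcal M_{n,t}$ is computed exactly on $\{0,1\}^n$ by each of the following:*

- *a DFA with $O(n2^t)$ states;*
- *a depth-two majority circuit (a threshold circuit with polynomially bounded integer weights) with $O(nt)$ gates;*
- *a one-hidden-layer ReLU network with $O(n2^t)$ units and polynomially bounded weights.*

*Every concept in $\mathcal W_n$ is computed by a depth-two threshold circuit whose description has polynomial length.*

**Proof:** The automaton stores its position and the $t$ partial sums. If $u=\sum_{i\in S}x_i$, then
$$(-1)^u=1+2\sum_{j=1}^n(-1)^j[u\ge j]. \tag{1}$$
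Substituting (1) into the top gate gives both circuits. For the network, write a function of $t$ parities as a combination of $2^t$ signed parities with coefficients of magnitude at most 1. Then use (1) and the identity $[u\ge j]=\mathrm{ReLU}(u-j+1)-\mathrm{ReLU}(u-j)$ for integer $u$. ∎

### 2.2 Predictors and tests

Our algorithms are non-uniform circuits, whose size includes their input wires. A randomized circuit has additional inputs, called coins, with an arbitrary fixed distribution. The coins are fixed at the end of the reduction, so we never need to sample them efficiently.

A *rule* is a randomized circuit $g$ with one output bit. An *example of $g$ on $D$* is a pair $(x,g(x))$ with $x\sim D$ and fresh coins. A *null example* has $x\sim D$ and an independent fair label. Concepts are deterministic rules. The *noisy parities of rate $\eta$* are the rules $\langle s,x\rangle+e$, where $e=1$ with probability $\eta$.

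A *predictor of cost $T$* for a class on $D$ is a randomized circuit of size at most $T$. It receives independent examples of an unknown member of the class and a fresh $x\sim D$. For every member, it must guess the label of $x$ with probability at least $1/2+1/T$. The class is *weakly predictable* on $D=(D_n)$ if it has predictors of polynomial cost. These may depend on $D$ in any way. For representations of fixed polynomial size, a polynomial time weak learning algorithm gives such predictors.

**Definition 1** *A* test of cost $T$ *for a family of rules on $D$ is a randomized circuit of size at most $T$ such that, for every $g$ in the family,*
$$\Pr[\text{it accepts null examples}]-\Pr[\text{it accepts examples of }g]\ge 1/T .$$
*A* nondeterministic test *also has witness inputs. It accepts given examples and coins if some witness makes it output 1.*

A predictor of cost $T$ gives a test of cost $O(T)$: predict the last label, and accept if the prediction is wrong.

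The Rényi entropy and the minimum entropy of $D$ are
$$\mathrm{Re}(D)=-\log\sum_xD(x)^2,\qquad \mathrm{Me}(D)=-\log\max_xD(x).$$
They satisfy $\mathrm{Re}(D)/2\le \mathrm{Me}(D)\le \mathrm{Re}(D)$. Remembering one example and otherwise guessing gives advantage $2^{-\mathrm{Re}(D)-1}$. Hence every concept class is weakly predictable when $\mathrm{Re}(D)=O(\log n)$ [14].

## 3 Refuting Noisy Linear Equations

### 3.1 Background

**Definition 2** *An $\eta$-refuter in dimension $\lambda$ is a nondeterministic circuit, without coins, whose input is a pair $A\in\mathbb F_2^{M\times\lambda}$, $b\in\mathbb F_2^M$ for some $M$. For at least half of the matrices $A$, it must*

1. *reject every $b$ of the form $As+e$ with $|e|\le\eta M$, and*
2. *accept at least half of all vectors $b$.*

*Let $R(\lambda,\eta)$ be the least size of such a circuit.*

The function $R$ is nondecreasing in $\eta$.

**Assumption A** *For some $0<\delta<1$, we have $R(\lambda,\lambda^{-\delta})=\lambda^{\omega(1)}$.*

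This holds if, for most $A$, the map $(s,e)\mapsto As+e$ is a demi-bits generator [20]. Assumptions of this kind, known as demi-hardness of learning parity with noise, are used in [7, 17]. Parameters vary between papers, and we need every polynomial number of equations.

### 3.2 From tests to refuters

A test only has to handle random noise, while a refuter must handle all error vectors. We first close this gap. The proof uses the fact that subsampling weakens an adaptive adversary [5], in the form of a conditioning argument as in [19]. It also uses the random projections of Feldman, Gopalan, Khot and Ponnuswami [10].

**Lemma 2** *Let $1/T\le\eta<1/2$. If the noisy parities of rate $\eta$ have a nondeterministic test of cost $T$ on the uniform distribution over $\mathbb F_2^\lambda$, then $R(\lambda,\eta-1/T)\le T^{O(1)}$.*

**Proof:** Let $p_0$ be the probability that the test accepts null examples. Run it on $T^3$ independent batches, and accept if at least a fraction $p_0-1/(2T)$ of them are accepted. This condition is monotone, so it defines a nondeterministic test $N$. By Hoeffding's inequality, $N$ errs with probability at most $e^{-T/2}$, both on null examples and on each noisy parity. We may take $N$ to have $m=T^4$ examples. Note that $\lambda+1\le m$.

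Put $M=m^{10}$ and $k=\lceil4\log m\rceil$. On input $(A,b)$, do the following.

1. Choose $m$ distinct equations $(a_i,b_i)$ in random order. Choose a uniform matrix $V\in\mathbb F_2^{\lambda\times k}$ and independent uniform vectors $c_i\in\mathbb F_2^k$.
2. For each $\tau\in\mathbb F_2^k$ and each multiple $\zeta\in[0,1/2]$ of $m^{-2}$, form the list of examples
$$(a_i+Vc_i,\ b_i+\langle\tau,c_i\rangle),$$
and flip each label independently with probability $\zeta$.
3. Accept if $N$ accepts all the lists.

This is a randomized nondeterministic circuit of size $T^{O(1)}$. For uniform $(A,b)$, each list consists of null examples, so the procedure accepts with probability $1-o(1)$.

For each $A$, choose $s$ and $e$ with $|e|\le(\eta-1/T)M$ so as to maximize the probability of accepting $(A,As+e)$. We show that the average of this maximum over $A$ is $o(1)$.

Let $A$ be uniform, and list the pairs $Z_i=(a_i,e_i)$ in random order. The law of $(s,Z_1,\dots,Z_M)$ is invariant under permutations of the pairs, and the $a_i$ are independent and uniform. The Shannon entropies
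$$h_j=H(Z_{j+1}\mid s,Z_1,\dots,Z_j)$$
are nonincreasing and lie in $[0,m]$. So some $j<m^5$ satisfies $h_j-h_{j+m}\le m^{-3}$. Put $W=(s,Z_1,\dots,Z_j)$, and regard $Z_{j+1},\dots,Z_{j+m}$ as the pairs chosen in step 1. We need three facts.

First, given $W$ the chosen pairs are nearly independent. The expected relative entropy of their joint law with respect to the product of its identical marginals is
$$mh_j-\sum_{i<m}h_{j+i}\le m^{-2}.$$
By Pinsker's inequality, treating them as independent costs $O(1/m)$ in distance.

Second, given $W$ each chosen vector is nearly uniform. The vectors $a_{j+1},\dots,a_M$ are independent of each other and of $a_1,\dots,a_j$, and the rest of $W$ has $\lambda+j$ bits. Hence
$$I(a_{j+1};W)\le\frac{\lambda+j}{M-j}=O(m^{-5}).$$
If $\Delta_W$ is the distance of $a_{j+1}$ from uniform given $W$, then $\mathbb E\,\Delta_W=O(m^{-2})$.

Third, $\eta_W=\Pr[e_{j+1}=1\mid W]$ is at most $(\eta-1/T)M/(M-j)\le\eta$.

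Now fix $W$, and let $\kappa(a)=\Pr[e_{j+1}=1\mid W,a_{j+1}=a]$, taken to be 0 where undefined. Replace $a_{j+1}$ by an exactly uniform $a$, with error probability $\kappa(a)$. This costs $\Delta_W$, and the mean $\hat\kappa(0)$ is within $\Delta_W$ of $\eta_W$. Given $V$ and $a+Vc=y$, the probability of an error is
$$\mathbb E_c\,\kappa(y+Vc)=\hat\kappa(0)+\sum_{w\ne0,\ V^{\mathsf T}w=0}\hat\kappa(w)(-1)^{\langle w,y\rangle}.$$
Each $w\neq0$ occurs in this sum with probability $2^{-k}$. By Parseval's identity, the mean square of the sum over $V$ and $y$ is at most $2^{-k}\le m^{-4}$. Thus, given $(W,V)$, each pair $(a_i+Vc_i,e_i)$ is within expected distance $O(m^{-2})$ of a uniform vector together with an independent error of rate $\eta_W$.

Consider the list with $\tau=V^{\mathsf T}s$ and with $\zeta$ closest to $(\eta-\eta_W)/(1-2\eta_W)$. Before the flips, its labels are $\langle s,a_i+Vc_i\rangle+e_i$. So, given $(W,V)$, this list is within expected distance $O(1/m)$ of $m$ examples of the parity $s$ at noise rate $\eta$. Therefore $N$ accepts it with probability $o(1)$, as claimed.

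By Markov's inequality, all but a fraction $o(1)$ of the matrices $A$ have the following two properties. Every $As+e$ with $|e|\le(\eta-1/T)M$ is accepted with probability at most $1/3$. At least half of all $b$ are accepted with probability at least $2/3$.

Take the majority of $O(M\lambda)$ independent runs. By a union bound, some fixing of the coins gives the likely answer on every input whose acceptance probability is outside $(1/3,2/3)$. The resulting circuit is the refuter. ∎

## 4 Main Hardness Results

We first turn noisy parities into noise-free majorities on the uniform distribution. We then pass to arbitrary distributions, which is the main step.

### 4.1 The Uniform Distribution

We apply a random invertible affine map to a batch of noisy equations, so that the noise becomes uniform on a level set of a fixed function. Qian [18] used this idea for learning with errors. The version below is for majority over $\mathbb F_2$.

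**Lemma 3** *There is a constant $0<\rho\le1/4$ such that the following holds for all large odd $t$. For every $z\in\mathbb F_2^t$ there is an invertible matrix $L$, with at most 9 ones in each column, such that*
$$\mathrm{MAJ}(z+Le)=\mathrm{MAJ}(z)\quad\text{whenever }|e|\le\rho t .$$

**Proof:** Let $B$ have $\lfloor t/4\rfloor$ rows and $t$ columns, each column being the sum of 8 independent random unit vectors. If the $8j$ choices for a set of $j$ columns hit fewer than $5j$ rows, then at least $3j$ choices repeat an earlier row. The probability that this happens for some set of $j$ columns is at most
$$\binom tj2^{8j}(40j/t)^{3j}\le\big(O(j^2/t^2)\big)^j .$$
For small $\rho$, the sum of these bounds over $1\le j\le\rho t$ is less than 1. If $8j$ choices hit at least $5j$ rows, then at least $2j$ rows are hit exactly once. So we can fix $B$ with $|Be|\ge|e|$ whenever $|e|\le\rho t$.

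Call a coordinate *losing* if it differs from $\mathrm{MAJ}(z)$. If $z$ has fewer than $t/4$ losing coordinates, take $L=I$. Otherwise, form a square matrix $B'$ by placing the rows of $B$ at losing coordinates and zero rows elsewhere.

The polynomial $\det(B'+\mathrm{diag}(y))$ is multilinear and contains the monomial $y_1\cdots y_t$. It is therefore nonzero at some $y\in\mathbb F_2^t$. Take $L=B'+\mathrm{diag}(y)$. Adding $B'e$ to $z$ removes at least $|e|$ losing coordinates and creates none. Adding $\mathrm{diag}(y)e$ then creates at most $|e|$. ∎

For $s\in\mathbb F_2^\lambda$ and a matrix $Y$ with $t$ rows $(a_i,b_i)\in\mathbb F_2^{\lambda+1}$, define
$$\sigma_s(Y)=(b_i+\langle s,a_i\rangle)_{i\le t},\qquad g_s(Y)=\mathrm{MAJ}(\sigma_s(Y)).$$
Thus $g_s$ is a majority of $t$ parities on $t(\lambda+1)$ bits.

**Lemma 4** *Let $t$ be large and odd, and let $\eta\le t^{-20}$. There is a randomized circuit of size $(t\lambda)^{O(1)}$ that maps $t$ examples on the uniform distribution to a single example, as follows. Null examples give a uniform null example. Examples of the parity $s$ at noise rate $\eta$ give a uniform example of $g_s$, up to distance $\eta^{\rho t/2}$.*

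**Proof:** Write the examples as the rows of $Y$. For a noisy parity, $e=\sigma_s(Y)$ is the noise vector, and $Y$ is uniform given $e$. Since $\Pr[|e|\ge j]\le(t\eta)^j$, we may condition on $|e|\le\rho t$ at a cost of $\eta^{\rho t/2}$. The same tail bound holds after this conditioning.

Let $z_k=1^k0^{t-k}$, and let $L_k$ be its matrix from Lemma 3. Given $z$ of weight $k$, choose a uniform permutation matrix $\Pi$ with $\Pi z_k=z$, and set $L=\Pi L_k$. Define the stochastic matrix
$$P(z,z')=\Pr[z+Le=z'].$$
It preserves the majority and commutes with permutations of the coordinates.

We seek a distribution $w$ such that $wP$ is the uniform distribution $u$. Put $Q=I-P$. A diagonal entry of $Q$ is at most $t\eta$. If $z$ and $z'$ differ in $j\ge1$ places, then $P(z,z')\le(t\eta)^{j/9}\le t^{-2j}$. So the absolute values in each column of $Q$ sum to at most
$$t\eta+\sum_{j\ge1}t^j\,t^{-2j}\le\tfrac13 .$$
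Hence $w=u\sum_{i\ge0}Q^i$ converges, and each of its entries is within $2^{-t}/2$ of $2^{-t}$. In particular $w$ is positive. Since $wP=u$, it has total mass 1 and gives mass $1/2$ to each value of the majority.

The circuit draws $z\sim w$ and the associated $L$ as its coins. It forms $Y'$ by adding $z$ to the last column of $LY$, and outputs $(Y',\mathrm{MAJ}(z))$.

If $Y$ is uniform, then $Y'$ is uniform and independent of $z$, so the output is null. For a noisy parity, the map $Y\mapsto Y'$ is a bijection from $\sigma_s^{-1}(e)$ to $\sigma_s^{-1}(z+Le)$. The vector $z+Le$ is uniform, so $Y'$ is uniform. Its label is $\mathrm{MAJ}(z)=\mathrm{MAJ}(z+Le)=g_s(Y')$. ∎

### 4.2 Other Distributions

An arbitrary distribution has no short description. The next lemma replaces it by one that does, with little loss of entropy. The replacement may still be hard to sample.

**Lemma 5** *Let $D$ be a distribution on $\{0,1\}^n$, let $S\geq n$, and let $1/\gamma\ge4$ be an integer. There is a set $\Omega$ of pairs $(x,v)$, recognized by a circuit of size $(S/\gamma)^{O(1)}$, such that the law $D'$ of $x$ for uniform $(x,v)\in\Omega$ has the following properties.*

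1. *No circuit of size $S$ distinguishes $D'$ from $D$ with advantage more than $3\gamma$.*
2. $\mathrm{Me}(D')\ge \mathrm{Me}(D)-\log(2/\gamma)$.

**Proof:** Put $h=\mathrm{Me}(D)$, and let $D_0$ be uniform. At stage $j$, call $x$ *light* if $D_j(x)\le2^{-h}/\gamma$. A set is *eligible* if it is the set of light points, or if it or its complement is recognized by a circuit of size $S$.

If some eligible set $C$ has $D(C)-D_j(C)\ge\gamma$, multiply the weights on $C$ by $1+\gamma$ and normalize to obtain $D_{j+1}$. The relative entropy of $D$ with respect to $D_j$, in nats, decreases by
$$D(C)\ln(1+\gamma)-\ln(1+\gamma D_j(C))\ \ge\ \gamma D(C)-\gamma^2/2-\gamma D_j(C)\ \ge\ \gamma^2/2 .$$
It starts at no more than $n$ and is never negative. So the process stops at a stage $J\le2n/\gamma^2$.

Let $k_j(x)$ count the first $j$ chosen sets that contain $x$. Being light at stage $j$ is a threshold condition on $k_j(x)$. Hence a single circuit of size $(S/\gamma)^{O(1)}$ computes all these counts in order. With $q=1/\gamma$, define
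$$\Omega=\{(x,v): x\text{ is light at stage }J,\ \ 0\le v<(q+1)^{k_J(x)}q^{J-k_J(x)}\},$$
where $v$ is an integer written in binary. Then $D'$ is $D_J$ conditioned on the light points.

At most $\gamma2^h$ points are not light, so their mass under $D$ is at most $\gamma$. Since the process has stopped, their mass under $D_J$ is at most $2\gamma$. The conditioning therefore moves $D_J$ by at most $2\gamma$ and at most doubles each probability. Both properties follow. ∎

**Theorem 1** *There is a constant $c$ for which the following holds. Let $T\ge n$, and let $\mathcal G$ be a family of rules on $\{0,1\}^\ell$, each of size at most $T$. Let $D$ be any distribution on $\{0,1\}^n$ with*
$$\mathrm{Me}(D)\ge\ell+c\log T .$$
*Suppose that the rules $x\mapsto g(Hx)$, for $g\in\mathcal G$ and $H\in\mathbb F_2^{\ell\times n}$, have a test of cost $T$ on $D$. Then $\mathcal G$ has a nondeterministic test of cost $T^c$ on the uniform distribution.*

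**Proof:** Let $\mathcal A$ be the given test, and let $m\le T$ be its number of examples. Take $T$ to be an integer, and put $\gamma=1/(100T^2)$.

*Replacing the distribution.* Consider running $\mathcal A$ on $m$ points, labeled either by a rule $g\circ H$ or by fair coins. After fixing all coins and all points but one, this is a circuit of some size $S=T^{O(1)}$. Apply Lemma 5 with this $S$, and replace the points one at a time. The acceptance probability of $\mathcal A$ changes by at most $3m\gamma$ when $D$ is replaced by $D'$. This holds for null examples, and simultaneously for all $g$ and $H$. For $c$ large enough,
$$\log|\Omega|\ \ge\ \mathrm{Me}(D')\ \ge\ \ell+\log(2\gamma^{-3}).$$

*Cutting $\Omega$ into small cells.* Choose $\ell'\ge0$ so that $K=|\Omega|2^{-\ell-\ell'}$ lies in $[2\gamma^{-3},4\gamma^{-3})$. Take independent uniform linear maps $H$ and $H'$ with $\ell$ and $\ell'$ output bits, and send
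$$\omega=(x,v)\ \longmapsto\ (Hx,\ H'\omega).$$
The *cell* of $(a,u)$ is its preimage in $\Omega$. Let $X_{a,u}$ be the size of this cell.

Two distinct elements of $\Omega$ collide with probability $2^{-\ell'}$ if they have the same $x$, and with probability $2^{-\ell-\ell'}$ otherwise. Therefore
$$\mathbb E_{H,H'}\ \mathbb E_{a,u}\Big(\frac{X_{a,u}}K-1\Big)^2\ \le\ \frac1K+2^{\ell-\mathrm{Re}(D')}\ \le\ \gamma^3 .$$
Fix $H$ and $H'$ that achieve this bound. Call a cell *regular* if its size is within $\gamma K$ of $K$. By Chebyshev's inequality, all but a fraction $\gamma$ of the cells are regular. By Cauchy–Schwarz, the image of a uniform $\omega$ is within distance $\gamma$ of uniform.

*An ideal experiment.* Given uniform examples $(a_i,b_i)$, choose uniform strings $u_i$. Draw $(x_i,v_i)$ uniformly from the cell of $(a_i,u_i)$, using an arbitrary value if the cell is empty. Run $\mathcal A$ on the pairs $(x_i,b_i)$. Let $p$ be its acceptance probability given all the $a_i,b_i,u_i$.

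If $(a_i,u_i)$ were the image of a uniform $\omega$, then $x_i$ would have law $D'$ and satisfy $Hx_i=a_i$. So an example of $g$ becomes an example of $g\circ H$ on $D'$, up to distance $\gamma$. Likewise a null example becomes a null example. In both cases, $\mathbb E\,p$ is within $4m\gamma$ of the corresponding acceptance probability of $\mathcal A$ on $D$.

*The nondeterministic test.* The strings $u_i$ are coins. A *valid witness* gives, for each $i$, a list of $\lceil(1-\gamma)K\rceil$ distinct members of the cell of $(a_i,u_i)$. Validity is checked with the circuit for $\Omega$. For a valid witness $\Lambda$, let $p_\Lambda$ be the acceptance probability of $\mathcal A$ when each $(x_i,v_i)$ is drawn from its list instead of its cell.

Suppose that all $m$ cells are regular. Then a valid witness exists. Moreover, each list of *every* valid witness covers all but a fraction $2\gamma$ of its cell, so
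$$|p_\Lambda-p|\le2m\gamma .$$

The test estimates $p_\Lambda$ by repeated trials. The coins for a trial specify a position in each list and the coins of $\mathcal A$. Witnesses have $T^{O(1)}$ bits. By Hoeffding's inequality and a union bound, $T^{O(1)}$ trials make the estimates for all valid witnesses accurate to within $\gamma$, except with probability $\gamma$. The last coin is a uniform $\theta\in\{\gamma,2\gamma,\dots,1\}$. The circuit outputs 1 if the witness is valid and its estimate is at least $\theta$.

Except with probability $(m+1)\gamma$, all cells are regular and all estimates are accurate. In that event the test accepts when $\theta\le p-(2m+1)\gamma$ and rejects when $\theta>p+(2m+1)\gamma$. Its overall acceptance probability is thus within $(3m+3)\gamma$ of $\mathbb E\,p$. It is therefore within $10m\gamma\le1/(10T)$ of the acceptance probability of $\mathcal A$ on $D$. This holds for null examples and for every $g$, so the advantage is at least $1/(2T)$. The size is $T^{O(1)}$. ∎

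We can now connect learning on an arbitrary distribution to refutation.

**Lemma 6** *There is a constant $c$ such that the following hold for every distribution $D$ on $\{0,1\}^n$, every $T\ge n$, and every $1/T\le\eta<1/2$.*

*(a) Suppose that the noisy parities of rate $\eta$ have a test of cost $T$ on $D$. If $\mathrm{Me}(D)\ge\lambda+c\log T$, then $R(\lambda,\eta-1/T)\le T^c$.*

*(b) Suppose that $\mathcal M_{n,t}$ has a predictor of cost $T$ on $D$, where $t\ge c$, $\eta\le t^{-20}$ and $T^c\le\eta^{-t}$. If $\mathrm{Me}(D)\ge t(\lambda+1)+c\log T$, then $R(\lambda,\eta/2)\le T^c$.*

**Proof:** A parity of $Hx$ is a parity of $x$. So (a) follows from Theorem 1 and Lemma 2.

For (b), every function $g_s(Hx)$ belongs to $\mathcal M_{n,t}$. Theorem 1 gives a nondeterministic test of some cost $T_1=T^{O(1)}$ for the family $\{g_s\}$ on the uniform distribution. Supply its examples by Lemma 4. The loss in advantage is at most $T_1\eta^{\rho t/2}\le T_1T^{-c\rho/2}$, which is below $1/(2T_1)$ for large $c$. We obtain a nondeterministic test for the noisy parities of rate $\eta$. We may take its cost $T_2=T^{O(1)}$ to be at least $2T$. Now apply Lemma 2, noting that $\eta-1/T_2\ge\eta/2$. ∎

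**Theorem 2** *Suppose Assumption A holds. Let $\epsilon>0$, and let $D$ be any distribution with $\mathrm{Re}(D)\ge n^\epsilon$. For every odd $t=t(n)\le\log n$ that tends to infinity, $\mathcal M_{n,t}$ is not weakly predictable on $D$. In particular, DFAs, depth-two majority circuits and one-hidden-layer ReLU networks, with $n^{1+o(1)}$ states, gates or units, are not weakly predictable on $D$.*

**Proof:** Suppose that there is a predictor of cost $T=n^a$. Put $\lambda=\lfloor n^{\epsilon/2}\rfloor$ and $\eta=2\lambda^{-\delta}$. For large $n$ we have $\eta\le t^{-20}$ and $t(\lambda+1)+c\log T\le n^\epsilon/2$. Since $t$ tends to infinity, we also have $T^c\le\eta^{-t}$. Lemma 6(b) gives $R(\lambda,\lambda^{-\delta})\le n^{ac}=\lambda^{O(1)}$, contrary to the assumption. The last statement follows from Lemma 1 with a slowly growing $t$. ∎

The same argument applies to noisy labels. Hardness of noisy equations was known for special non-uniform distributions, such as sparse vectors [4].

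**Theorem 3** *Suppose Assumption A holds and $\mathrm{Re}(D)\ge n^\epsilon$. For every constant $0<\eta<1/2$, the noisy parities of rate $\eta$ have no test of polynomial cost on $D$. Moreover, no polynomial size circuit predicts arbitrary labels on $D$ with error at most $1/(10n)$ above that of the best halfspace.*

**Proof:** The first claim follows from Lemma 6(a) with $\lambda=\lfloor n^{\epsilon/2}\rfloor$ and the monotonicity of $R$. By (1), a signed parity is a sum of at most $n+1$ halfspaces with values $\pm1$, one of which may be constant. At noise rate $1/4$, one of them has error at most $1/2-1/(4n+4)$. A circuit as in the second claim would therefore predict noisy parities with advantage $\Omega(1/n)$, which gives a test of polynomial cost. ∎

## 5 Characterizations of Learnability

### 5.1 Quantitative Assumptions

A distribution of small entropy can only hold a linear system of small dimension. To treat such distributions we need quantitative bounds on $R$.

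**Assumption B** *For some $0<\delta<1$, we have $R(\lambda,\lambda^{-\delta})\ge2^{\lambda^\delta}$.*

**Assumption C** *For every constant $a$ there is a constant $a'$ such that*
$$R(\lceil a'\log n\rceil,\ 1/2-1/n)>n^a .$$

Assumption B is the sub-exponential form of Assumption A. Assumption C concerns a less studied regime, with very high noise and small dimension, and we do not know how to derive it from the others. The best refuters we know use short dependencies among the equations, in the manner of [1]. Their size is about $2^{\sqrt{\eta\lambda}}$ at low noise, up to logarithmic factors in the exponent, and $n^{O(\sqrt{a'})}$ in the setting of Assumption C. These estimates are only evidence for the assumptions, and no proof below uses them.

### 5.2 Tight Bounds for Majorities of Parities

**Theorem 4** *Under Assumption B there is a constant $C$ with the following property. For every distribution $D$ with $\mathrm{Re}(D)=h$, and every odd $t$ with $C\le t\le h^{1/C}$, every predictor for $\mathcal M_{n,t}$ on $D$ has cost greater than $h^{t/C}$.*

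**Proof:** Suppose that there is a predictor of cost $T=h^{t/C}$. It has at least $n$ inputs, so $T\ge n\ge h$. Put $\lambda=\lfloor\sqrt h\rfloor$ and $\eta=2\lambda^{-\delta}$. Take $C$ large in terms of $c$ and $\delta$, and note that $h\ge C^C$. Then
$$1/T\le\eta\le t^{-20},\qquad T^c\le\eta^{-t},\qquad t(\lambda+1)+c\log T\le h/2 .$$
Lemma 6(b) gives $\log R(\lambda,\lambda^{-\delta})\le(c/C)\,h^{1/C}\log h<\lambda^\delta$, a contradiction. ∎

Theorem 4 has three consequences.

- Take $t$ close to $\log n$. By Lemma 1, DFAs, depth-two majority circuits and one-hidden-layer ReLU networks are not weakly predictable on any distribution with $\mathrm{Re}(D)\ge\log^Cn$.
- Take $t$ close to $h^{1/C}$. Then depth-two majority circuits require cost $2^{h^{\Omega(1)}}$, while memorization achieves cost $O(n+2^h)$.
- A concept in $\mathcal M_{n,t}$ has degree at most $t$ over $\mathbb F_2$, so Gaussian elimination on monomials learns it in time $n^{O(t)}$ on every distribution [12]. In the range of the theorem, this is optimal up to the constant in the exponent on *each* distribution of entropy $n^{\Omega(1)}$.

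### 5.3 The Exact Threshold for Depth Two

To reach entropy $\omega(\log n)$ we must remove noise of rate close to $1/2$. In a concept of $\mathcal W_n$, each level of parities serves as noise for the next, and the bottom of the chain almost never affects the label. Kim [15] used a chain of this kind for learning with errors.

**Lemma 7** *If $\mathcal W_n$ is weakly predictable on $D$, then the noisy parities of rate $1/2-1/(2n)$ have a test of polynomial cost on $D$.*

**Proof:** Write labels as $\pm1$. Let $\mathcal A$ be a test of polynomial cost $T$ for $\mathcal W_n$. Choose the $nr$ signed parities independently and uniformly, and number them in order of increasing level $l$.

Define experiment $E_j$ by two changes to the sum that gives the label. Replace the constant 1 by a level 0 consisting of $r$ random signs of weight 1. Also replace the first $j$ parities by random signs. All these signs are drawn afresh for each example. The sum is always odd, so $E_{nr}$ produces null examples.

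For fixed $x$, the values of the random signed parities are independent fair signs. If we fix all but one in each level, the sum over levels $1,\dots,n$ takes $2^n$ distinct integer values with equal probability. It therefore lies in $[-r,r]$ with probability at most $(2r+1)2^{-n}$. Outside this interval, neither level 0 nor the constant 1 affects its sign. So the input to $\mathcal A$ in $E_0$ is within distance $2^{-\Omega(n)}$ of examples of a random member of $\mathcal W_n$.

It follows that, for some $j$, the test accepts $E_j$ with probability at least $1/(2nrT)$ greater than $E_{j-1}$. Fix the parities after the $j$th so as to preserve this gap. Let $l$ be the level of the $j$th parity.

We now describe how to relabel an example $(x,b)$. Evaluate the fixed parities at $x$. Draw all the random signs before position $j$, except those in level $l-1$. Let $Y\sim\mathrm{Bin}(r,1/2)$ count the positive signs in that level, and let $y=\pm1$ be the value at position $j$. Together they contribute $2^l(Y+y)-2^{l-1}r$. So the label should be positive with probability
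$$p_y=\Pr[Y+y\ge\theta],$$
where $\theta$ is an integer that we can compute. Write $p_y=p+yd$, so that $d=\frac12\Pr[Y\in\{\theta-1,\theta\}]$. If
$$nd\le\min(p,1-p), \tag{2}$$
we output a positive label with probability $p+bnd$. Otherwise we do so with probability $p$. Only $O(r)$ different probabilities occur, so this takes a circuit of polynomial size.

If $b$ is a fair sign, the result is exactly $E_j$. If $b$ is the $j$th parity $y$ with noise of rate $1/2-1/(2n)$, then $\mathbb E\,b=y/n$. The label is then positive with probability $p_y$ when (2) holds, and with probability within $d$ of $p_y$ otherwise.

We claim that (2) holds when $|\theta-r/2|\le n^2/100$. For $|k-r/2|\le n^2/50$, the ratio
$$\frac{\Pr[Y=k+1]}{\Pr[Y=k]}=\frac{r-k}{k+1}$$
is within $1/(10n)$ of 1. So the probabilities $\Pr[Y=k]$ with $|k-\theta|\le2n+2$ are within a factor 2 of one another, and each is at least $d/2$. Summing $2n$ of them on either side gives
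$$p\ge\Pr[Y\ge\theta+1]\ge nd,\qquad 1-p\ge\Pr[Y\le\theta-2]\ge nd .$$
This proves the claim. For all other $\theta$, Hoeffding's inequality gives $d\le2^{-\Omega(n)}$.

Thus relabeling and running $\mathcal A$ distinguishes null examples from those of a random noisy signed parity, with advantage $1/(2nrT)-2^{-\Omega(n)}$. To obtain this advantage for every fixed parity, first multiply all labels by the values of one random signed parity. This leaves null examples null. ∎

**Theorem 5** *Under Assumption C, depth-two threshold circuits of polynomial description length are weakly predictable on a distribution $D$ if and only if $\mathrm{Re}(D)=O(\log n)$.*

**Proof:** Memorization gives one direction. For the other, suppose that these circuits are weakly predictable on $D$. By Lemmas 1 and 7, the noisy parities of rate $1/2-1/(2n)$ have a test of cost $T=n^a$ on $D$, for some constant $a\ge2$. By Assumption C there is a constant $a'$ such that $\lambda=\lceil a'\log n\rceil$ satisfies
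$$R(\lambda,\ 1/2-1/(2n)-1/T)\ \ge\ R(\lambda,\ 1/2-1/n)\ >\ T^c .$$
Lemma 6(a) now forces $\mathrm{Me}(D)<\lambda+c\log T$. Hence $\mathrm{Re}(D)\le2\,\mathrm{Me}(D)=O(\log n)$. ∎

## 6 Additional Remarks

Our results concern random examples, whereas those of [14] also allow membership queries. For DFAs this difference is necessary, since Angluin's algorithm [3] learns them with queries on every distribution.

The circuits in Theorem 5 have large weights in the top gate. For DFAs and depth-two majority circuits, our assumptions leave open the range of entropy between $\omega(\log n)$ and $\log^Cn$. Theorem 1 reduces this range to a question about the uniform distribution. If either class is weakly predictable on some distribution of entropy $\omega(\log n)$, then functions of $\log n$ parities on $a'\log n$ uniform bits have nondeterministic tests of cost $n^a$, with $a$ independent of $a'$.

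Finally, nondeterminism enters our reductions only in listing the members of a cell in Theorem 1. We do not know whether the same conclusions follow from the ordinary hardness of learning parity with noise.

## References

[1] D. Aharonov and O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 52, 2005.

[2] A. Akavia, O. Goldreich, S. Goldwasser, and D. Moshkovitz. On basing one-way functions on NP-hardness. In *Proc. STOC*, 2006.

[3] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

[4] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. In *Proc. STOC*, 2025.

[5] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *Proc. STOC*, 2025.

[6] A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *Proc. CRYPTO*, 1993.

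[7] Y. Chen and J. Li. Hardness of range avoidance and remote point for restricted circuits via cryptography. In *Proc. STOC*, 2024.

[8] A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In *Proc. STOC*, 2014.

[9] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proc. COLT*, 2021.

[10] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. on Computing*, 39, 2009.

[11] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *Proc. STOC*, 1986.

[12] D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM J. on Computing*, 21, 1992.

[13] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41, 1994.

[14] M. Kharitonov. Cryptographic hardness of distribution-specific learning. In *Proc. STOC*, 1993.

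[15] S. Kim. Key-homomorphic pseudorandom functions from LWE with small modulus. In *Proc. EUROCRYPT*, 2020.

[16] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 75, 2009.

[17] X. Li, H. Ren, and Y. Zhong. Many proof complexity generators inside one demi-bits generator. arXiv:2609.23228, 2026.

[18] C. Qian. Information loss is all you need: $TC^0$ pseudorandomness from worst-case lattices. arXiv:2611.05136, 2026.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

[20] S. Rudich. Super-bits, demi-bits, and NP/qpoly-natural proofs. In *Proc. RANDOM*, 1997.

[21] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 19, 2018.

[22] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. CCC*, 2009.

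[23] L. Trevisan and S. Vadhan. Extracting randomness from samplable distributions. In *Proc. FOCS*, 2000.

[24] S. Vadhan and C. J. Zheng. A uniform min-max theorem with applications in cryptography. In *Proc. CRYPTO*, 2013.

[25] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
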